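# Outlier Detection for Gaussian Data Under Interval Uncertainty: The Exact Detection Limit and an Asymptotically Optimal Feasible Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard way to detect guaranteed outliers from interval data is to compute the exact range of the $k_0$-sigma threshold, which is NP-hard. We ask instead which rule, among all rules, misses the fewest outliers. We consider $n$ Gaussian values with unknown mean $a$ and standard deviation $\sigma$. Their measurement errors have known bounds $\Delta_i$ and are otherwise arbitrary. A one-sided rule may flag a value $x\le a+k_0\sigma$ with probability at most $\alpha$, and it should flag values $x\ge a+k_1\sigma$.

For every $n$, all $\Delta_i$, and every $\sigma$, we find exactly the largest possible worst-case probability of flagging $a+k_1\sigma$. We then construct one rule that does not know $\sigma$ and takes $O(n\log n)$ steps once its data-independent constants are tabulated. Given a target detection probability and enough data, there is a critical value $\sigma^*$ such that no rule exceeds the target for $\sigma\le\sigma^*$, while our rule reaches it for all $\sigma\ge\sigma^*$. Both statements hold up to an error $O(\xi\ln(2+1/\xi))$, uniformly in $n$ and the $\Delta_i$. Here $\xi\le k_1-k_0$, and $\xi=O(N^{-1/2})$ when the most accurate instrument is used $N$ times.

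For large samples with equal bounds and $k_0=2,3,6$, the exact-range rule needs measurements at least $1.79$, $2.52$, and $4.85$ times as accurate as the new rule needs.

## 1 Introduction

**Outliers must often be detected from interval data.** Suppose that $x_1,\dots,x_n$ describe normal situations, with sample mean $E$ and sample standard deviation $\hat\sigma$. The $k_0$-sigma rule calls a new value $x$ abnormally large if $x>E+k_0\hat\sigma$. Measurements, however, only give results $\widetilde x_i$ with $|\widetilde x_i-x_i|\le\Delta_i$. All we know is that $x_i$ lies in
$$\mathbf x_i=[\underline x_i,\overline x_i]=[\widetilde x_i-\Delta_i,\widetilde x_i+\Delta_i].$$

Kreinovich, Longpré, Patangay, Ferson, and Ginzburg [11] call $x$ a *guaranteed outlier* if it exceeds the maximum $\overline U$ of $E+k_0\hat\sigma$ over the box $\mathbf x_1\times\dots\times\mathbf x_n$. They prove that computing $\overline U$ is NP-hard, and they give efficient algorithms for special cases.

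**The goal is to miss as few outliers as possible.** The reason given in [11] for computing $\overline U$ exactly is that any overestimate misses outliers. But the expression $E+k_0\hat\sigma$ was designed for exact data. Even its exact range may miss outliers that another rule would catch with the same protection against false alarms. So we ask how well *any* rule can do, and whether the best rules are hard to compute.

**Formulation of the problem.** To compare rules, we use the model behind the usual choices $k_0=2,3,6$. The values $x_i$ are independent and Gaussian, with unknown mean $a$ and unknown standard deviation $\sigma$.

The errors are treated as in interval computations. The bounds $\Delta_i>0$ are fixed and known, and nothing else is assumed. In particular, the errors may depend on each other and on the whole sample.

The tested value $x$ is a given number. Its true degree of outlier-ness is $r=(x-a)/\sigma$. We consider abnormally large values; abnormally small ones are handled by changing signs.

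Fix $0<k_0<k_1$ and $\alpha,\beta\in(0,1/2)$. A *rule* is any measurable, possibly randomized, procedure that sees $\widetilde x_1,\dots,\widetilde x_n,x$ and decides whether to flag $x$.

- A rule is *reliable* if it flags $x$ with probability at most $\alpha$ whenever $r\le k_0$, for all $a$, all $\sigma$, and all possible errors.
- Its *detection probability at $\sigma$* is the infimum, over $a$ and over all possible errors, of the probability that it flags $x=a+k_1\sigma$.

Let $\Pi(\sigma)$ be the supremum of the detection probabilities at $\sigma$ of all reliable rules. Our target detection probability is $1-\beta$.

**What was known before.** Later work on the problem of [11] keeps the statistic and studies its range. It includes a wider tractable class [6], hardness results and a pseudopolynomial algorithm for the $t$-ratio [3], and an average-case analysis for the variance [15]. Such ranges are used in [17] to ask when imprecise data should be discarded. These results do not bound the performance of arbitrary rules.

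Robust statistics provides the closest tools.

- Least favorable pairs for neighborhoods of *two given* distributions go back to Huber [9] and Huber and Strassen [10]. Prokhorov neighborhoods, which cover bounded errors, are treated in [1, 8]. Optimal couplings of two Gaussians under bounded perturbations are constructed in [14]. Our Lemma 7.1(a)–(c) is an explicit instance of this theory.
- For *exact* Gaussian data, Lehmann and Stein [12] found most powerful tests of composite hypotheses by concentrating the hypothesis at one well-chosen point. We use this idea in Theorem 2.1.
- Minimax theory is also available for linear functionals with bounded bias [7], and for location parameters under Wasserstein perturbations [4]. In the latter setting, the classical sample mean is optimal or nearly so.

In our problem the scale is unknown and enters the threshold, and the errors can imitate a change of scale. As far as we know, the optimum was not known in this setting.

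**What we prove.** Section 2 finds $\Pi(\sigma)$ exactly for every sample size. Section 3 bounds it in terms of an information that adds up over measurements. Section 4 contains the main result: a single feasible rule reaches the target essentially whenever any reliable rule does. The error in this statement is small when $k_1-k_0$ is small or the best instrument is used many times. Section 5 shows that the exact-range rule does not have this property. All proofs are in Section 7.

Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function, $z_\alpha=\Phi^{-1}(1-\alpha)$, and $y_+=\max(y,0)$. The letter $Z$ denotes a standard normal variable or vector. We put
$$h=k_1-k_0,\qquad \Delta_{\min}=\min_i\Delta_i,\qquad \xi(\sigma)=\Big(h-\frac{2\Delta_{\min}}{\sigma}\Big)_+,$$
and $N$ is the number of indices with $\Delta_i=\Delta_{\min}$. The letter $C$ denotes constants that depend **only on $k_0,\alpha,\beta$**.

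## 2 What Is the Largest Possible Probability of Detection?

**The score of one measurement.** Let $\rho>1$ and $D>0$. We construct a function $\psi=\psi_{\rho,D}$ as follows.

- Put $w(z)=k_1+\rho(z-k_0)$ and
$$Q^\pm(z)=\tfrac12\big[(w(z)\mp D)^2-z^2\big]-\ln\rho .$$
- Find $l,u,c$ from
$$e^c=\min_{u-l>2D/\rho}\ \frac{\Phi(u)-\Phi(l)}{\Phi(w(u)-D)-\Phi(w(l)+D)}. \tag{1}$$
- Let $\psi=Q^-$ on $(-\infty,l]$, let $\psi=c$ on $[l,u]$, and let $\psi=Q^+$ on $[u,\infty)$.

We will show that the minimizer in (1) is unique and that $\psi$ is convex. Its graph consists of two parabolic arms joined by a flat bottom.

**The score of the sample.** Given $\sigma$ and $\rho$, put $D_i=2\Delta_i/\sigma$, $\psi_i=\psi_{\rho,D_i}$, and $G(z)=\sum_i\psi_i(z_i)$. For $t\ge0$, define
$$\overline G(x,t)=\sum_{i=1}^n\max\Big\{\psi_i\big(k_0+t(\underline x_i-x)\big),\ \psi_i\big(k_0+t(\overline x_i-x)\big)\Big\}. \tag{2}$$
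By convexity, this is the maximum of $\sum_i\psi_i(k_0+t(x_i-x))$ over the box.

Let $\kappa_\rho$ be the smallest number with $\Pr(G(Z)\le\kappa_\rho)\ge\alpha$, and put
$$p_\rho=\frac{\alpha}{\Pr(G(Z)\le\kappa_\rho)},\qquad \pi(\rho)=p_\rho\,\mathbb E\big[e^{-G(Z)};\,G(Z)\le\kappa_\rho\big].$$

**Theorem 2.1.** *Let $n$, the bounds $\Delta_i$, and $\sigma$ be arbitrary. If $\xi(\sigma)=0$, then $\Pi(\sigma)=\alpha$. Otherwise,*
$$\Pi(\sigma)=\min_{\rho>1}\pi(\rho).$$
*For a suitable minimizer $\rho$, the following rule is reliable and attains $\Pi(\sigma)$: if $\overline G(x,1/(\rho\sigma))\le\kappa_\rho$, flag $x$ with probability $p_\rho$.*

*Comment.* This rule is reliable for every true standard deviation. However, it is tailored to detecting one degree $k_1$ at one value $\sigma$. We therefore use it as a benchmark.

## 3 How Much Information Does an Interval Measurement Carry?

Define the information of one measurement and of the whole sample by
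$$I(\rho,D)=\mathbb E\,\psi_{\rho,D}(Z),\qquad J(\sigma)=\inf_{\rho>1}\ \sum_{i=1}^n I\Big(\rho,\frac{2\Delta_i}{\sigma}\Big). \tag{3}$$

**Theorem 3.1.** *The function $J$ is continuous and non-decreasing, and it vanishes when $\xi(\sigma)=0$. When $\xi(\sigma)>0$, the infimum in (3) is attained, and*
$$J(\sigma)\ge\tfrac12 N\,\Phi(-k_0)\,\xi(\sigma)^2 .$$

**Theorem 3.2.** *For all $n$, $\Delta_i$, $k_1$, and $\sigma$,*
$$\Pi(\sigma)\le\Phi\big(\sqrt{2J(\sigma)}-z_\alpha\big)+C\,\xi(\sigma).$$

*Comment.* Up to the error term, detection probability $1-\beta$ thus requires $J(\sigma)\ge\frac12(z_\alpha+z_\beta)^2$. We next show that this much information is also sufficient.

## 4 How Can We Reach This Limit Without Knowing $\sigma$?

Let $\sigma^*$ be a solution of
$$J(\sigma^*)=\tfrac12(z_\alpha+z_\beta)^2. \tag{4}$$
By Theorem 3.1, a solution exists if, for example, $N\Phi(-k_0)h^2>(z_\alpha+z_\beta)^2$. If there is no solution, Theorem 3.2 gives $\Pi(\sigma)\le1-\beta+Ch$ for every $\sigma$.

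The algorithm $\mathcal A$ has a set-up stage, which does not use the measurement results:

- Find $\sigma^*$ and a minimizer $\rho$ in (3) for $\sigma=\sigma^*$. Form the corresponding scores $\psi_i$.
- Compute $G_*=\sum_i\psi_i(k_0-k_1/\rho)$.
- Find the largest $\kappa$ with $\Pr(H_0<\kappa)\le\alpha$, where
$$H_0=\min_{t\ge0}\sum_i\psi_i\big(k_0+t(Z_i-k_0)\big).$$

Given the intervals and a value $x$, the algorithm does the following:

- Each term of (2) is a piecewise quadratic function of $t$ with a bounded number of pieces. Sort all the breakpoints, which divide $[0,\infty)$ into $O(n)$ zones.
- Go through the zones, updating the three coefficients of the sum, and find $H(x)=\min_{t\ge0}\overline G(x,t)$.
- Flag $x$ if $\max\{H(x),G_*\}<\kappa$.

**Theorem 4.1.** *Suppose that (4) has a solution $\sigma^*$, and put $\xi=\xi(\sigma^*)$. Then:*

1. *After the set-up, $\mathcal A$ takes $O(n\log n)$ arithmetic operations, comparisons, and square roots, for arbitrary intervals. If it flags $x$, it flags every larger value.*
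2. *$\mathcal A$ is reliable.*
3. *For every $\sigma\ge\sigma^*$, the detection probability of $\mathcal A$ is at least $1-\beta-C\xi\ln(2+1/\xi)$.*
4. *For every $\sigma\le\sigma^*$, no reliable rule has detection probability greater than $1-\beta+C\xi$.*

*Moreover, $\xi\le\min\{k_1-k_0,\ C/\sqrt N\}$.*

*Comments.*

- Statement 2 has no error term. Statement 4 covers rules of any computational cost, including rules tailored to the given $\sigma$.
- The intervals need not be narrow, of comparable widths, or separated from each other. With one instrument of any accuracy, the error in statements 3 and 4 is $O(\ln n/\sqrt n)$.
- If we formally put all $D_i=0$, the scores become equal parabolas, and $\mathcal A$ becomes a $k$-sigma rule. Their vertex is at $z=-1/k_0$. This corresponds to the point $E-\hat\sigma/k_0$ around which the hard instances of [11] are built. Interval uncertainty replaces the vertex by a flat bottom.
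- The set-up plays the role of a statistical table. It consists of the two-variable problems (1), a convex minimization in $\rho$ (see (11)), the monotone equation (4), and a quantile of a known distribution that can be simulated. We do not analyze its bit complexity.

## 5 The Exact-Range Rule Is Not Optimal

An *exact-range rule* flags $x$ if $x>\overline U_k$, where $\overline U_k$ is the maximum of $E+k\hat\sigma$ over the box. We allow the multiplier $k\ge0$ to be adjusted to the sample size. Put
$$\mu=\mathbb E|1+k_0Z|=2k_0\,\phi(1/k_0)+2\Phi(1/k_0)-1>1 .$$
For $k_0=2,3,6$, we have $\mu\approx1.791,\ 2.525,\ 4.854$.

**Theorem 5.1.** *Fix $k_0,k_1,\alpha,\beta$, and let $n\to\infty$. Suppose that the $\Delta_i$ take finitely many values, each with a positive limiting frequency, and let $\Delta_{\rm av}$ be their limiting average. Suppose that*
$$\frac{2\Delta_{\min}}{h}<\sigma<\mu\cdot\frac{2\Delta_{\rm av}}{h}.$$
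*Then the detection probability of $\mathcal A$ at $\sigma$ is at least $1-\beta-o(1)$. For every sequence of reliable exact-range rules, and also for $k=k_0$, it tends to $0$.*

*Comment.* The loss factor $\mu\Delta_{\rm av}/\Delta_{\min}$ equals $\mu$ for one instrument, and it can be arbitrarily large for two. In this crude limit, a sample quantile of the most accurate measurements would also beat the exact range. Theorem 4.1 is finer: it is sharp on the scale of the sampling error, and it says how to combine measurements of different accuracy.

## 6 Conclusions

For Gaussian data with arbitrary bounded errors, we found the exact limit of reliable one-sided outlier detection. Reaching this limit asymptotically does not require solving the NP-hard range problem, and solving that problem does not in general reach it. One should instead give each measurement a flat-bottomed score determined by its accuracy, and minimize the sum of the worst-case scores over one scale parameter.

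Three restrictions remain. The proofs use the Gaussian model. The optimality statements of Theorem 4.1 are informative only for small $\xi$, and our constants grow quickly with $k_0$. Finally, we have not treated the analogue of the *possible* outliers of [11], where it is the probability of a miss that must be controlled for every $\sigma$.

## 7 Proofs

We write $s=\rho-1$, $\theta=\rho^2-1$, and $Y=Z-k_0$. The standard Gaussian measure is $\gamma$. A number added to a vector is added to each coordinate. We have
$$(Q^\pm)'(z)=\theta(z-m^\pm),\qquad m^\pm=-\frac{\rho\,(h-sk_0\mp D)}{\theta},\qquad e^{-Q^\pm(z)}\phi(z)=\rho\,\phi(w(z)\mp D).$$

**Lemma 7.1.**

*(a) The minimum in (1) is attained at a unique pair, and $c<0$. Here $u$ is the larger root of $Q^+=c$, and $l$ is the smaller root of $Q^-=c$. The numbers $l,u,c$ are continuous in $(\rho,D)$, and $\psi$ is convex.*

*(b) The measure $\nu=e^{-\psi}\gamma$ is a probability measure. The increasing map $\Gamma$ that takes $\nu$ to $\gamma$ satisfies $|\Gamma-w|\le D$.*

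*(c) If $|w(z')-\Gamma(z)|\le D$, then $\psi(z')\le\psi(z)$.*

*(d) We have $l\le m^-<k_0$ and $0\le u-m^+\le1+(m^+)_+$.*

*Proof.* (a) Let $A$ and $B$ be the numerator and denominator in (1). The constraint in (1) says that $B>0$. We have
$$1-B=\int_{-\infty}^l e^{-Q^-}\phi+\int_u^\infty e^{-Q^+}\phi,\qquad B\le\int_l^u e^{-Q^+}\phi. \tag{5}$$
Choose $R>0$ so that $Q^\pm(z)>0$ for $|z|\ge R$. The pair $(-R,R)$ has $A<B$.

By (5), every interval $[l,u]$ with $A<B$ meets $(-R,R)$. Cutting off its part outside $[-R,R]$ decreases $A$ by more than it decreases $B$, and so decreases $A/B$. We may therefore minimize over the compact set $\{-R\le l\le u\le R,\ A\le B\}$. On this set $u-l\ge2D/\rho$, so $B\ge A>0$. Thus the minimum is attained, and $c<0$.

At a minimizer, $A-e^cB$ has a local minimum. Its derivative in $u$ has the sign of $Q^+(u)-c$, and its derivative in $l$ has the sign of $c-Q^-(l)$. Hence
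$$Q^+(u)=Q^-(l)=c,\qquad (Q^+)'(u)\ge0\ge(Q^-)'(l).$$
This identifies the roots and gives uniqueness and convexity. Since $R$ can be chosen locally uniformly in $(\rho,D)$, and limits of minimizers are minimizers, uniqueness gives continuity.

(b) By (5), the total mass of $\nu$ is $1-B+e^{-c}A=1$. Let $F$ be its distribution function, so that $\Gamma=\Phi^{-1}\circ F$. Then $\Gamma=w+D$ on $(-\infty,l]$ and $\Gamma=w-D$ on $[u,\infty)$.

On $[l,u]$, consider $F-\Phi(w-D)$. It is non-negative at both ends. Its derivative has the sign of $Q^+-c$, which can change only from positive to negative, because $u$ is the larger root. So this function is non-negative, and $\Gamma\ge w-D$. The same argument for $\Phi(w+D)-F$ gives $\Gamma\le w+D$.

(c) If $z\ge u$, then $z'\in[z-2D/\rho,z]\subset[l,z]$, and $\psi$ is non-decreasing there. The case $z\le l$ is symmetric. If $z\in[l,u]$, then $\Gamma(z)\in[w(l)+D,w(u)-D]$, so $z'\in[l,u]$.

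(d) By (a), $l\le m^-$ and $u\ge m^+$. Also $m^-<\rho sk_0/\theta<k_0$.

Now write $m=m^+$. In the ratio (1), take the right endpoint equal to $m$ and let the left endpoint tend to $-\infty$. This gives $e^{-c}\ge\mathbb E[e^{-Q^+(Z)}\mid Z\le m]$. By Jensen's inequality, $Q^+(u)=c\le\mathbb E[Q^+(Z)\mid Z\le m]$. Equivalently,
$$(u-m)^2\le q^2:=\mathbb E[(m-Z)^2\mid Z\le m].$$
Integration by parts gives $q^2=1+m\,\mathbb E[m-Z\mid Z\le m]\le1+m_+q$. Hence $q\le1+m_+$. ∎

For a sample, we write $\nu_i,\Gamma_i$ for the objects belonging to $\psi_i$, and $\nu=e^{-G}\gamma$ for the product of the $\nu_i$.

We will use the following consequence twice. Suppose that the scores are built for $\sigma$, the true standard deviation is $\sigma'\ge\sigma$, and $x=a+k_1\sigma'$. Put $Z_i^*=\Gamma_i^{-1}((x_i-a)/\sigma')$. Then, whatever the errors,
$$\overline G\Big(x,\frac1{\rho\sigma'}\Big)\le G(Z^*),\qquad Z^*\sim\nu. \tag{6}$$
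Indeed, take $x_i'\in\mathbf x_i$ and $z'=k_0+(x_i'-x)/(\rho\sigma')$. Then $w(z')=(x_i'-a)/\sigma'$. This is within $2\Delta_i/\sigma'\le D_i$ of $\Gamma_i(Z_i^*)$, so Lemma 7.1(c) applies.

**Proof of Theorem 2.1.** Suppose first that $\xi(\sigma)=0$. The Gaussians with standard deviation $\sigma$ and degrees $k_0$ and $k_1$ differ by a shift $h\sigma\le2\Delta_{\min}$. Constant errors $\pm h\sigma/2$ make their measurement results identically distributed, so $\Pi(\sigma)\le\alpha$. Flagging at random attains $\alpha$. From now on, let $\xi(\sigma)>0$.

*Upper bound.* Fix $x$ and $\rho$, and put $a=x-k_1\sigma$. Consider two situations.

- Draw $z\sim\gamma$, and let $x_i=a+\sigma w(z_i)=x+\rho\sigma(z_i-k_0)$. This is a Gaussian sample with $r=k_0$.
- Draw $z\sim\nu$, and let $x_i=a+\sigma\Gamma_i(z_i)$. This is a Gaussian sample with standard deviation $\sigma$ and $r=k_1$.

In both situations, report $\widetilde x_i=a+\sigma(w(z_i)+\Gamma_i(z_i))/2$. By Lemma 7.1(b), the errors are at most $\Delta_i$. Thus a reliable rule defines a level-$\alpha$ test of $\gamma$ against $\nu$.

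Let $K_\rho=\{G\le\kappa_\rho\}$. Since $G$ is convex, $G(Z)$ has no atom except at its minimum. Hence $p_\rho\mathbf 1_{K_\rho}$ is a Neyman–Pearson test. It follows that $\Pi(\sigma)\le\pi(\rho)$. Also $\pi(\rho)>\alpha$, because $\nu\ne\gamma$.

*A condition for reliability.* By (6), the rule in the theorem has detection probability at least $\pi(\rho)$. It remains to find $\rho$ for which this rule is reliable.

Let the true standard deviation be $\rho\sigma/b$, and let the true degree be $r$. The true sample lies in the box, so the probability of flagging is at most
$$\Psi(b,r)=p_\rho\,\gamma\big(b(K_\rho-k_0)+r\big).$$
Gaussian measure is log-concave [13]: for convex sets, $\gamma(\lambda K+(1-\lambda)K')\ge\gamma(K)^\lambda\gamma(K')^{1-\lambda}$. Since $K_\rho$ is a convex body, $\ln\Psi$ is concave and smooth for $b>0$. Moreover,
$$\Psi(1,k_0)=\alpha,\qquad \Psi(\rho,k_1)\ge\pi(\rho)>\alpha.$$
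A change of variables gives
$$\chi(\rho):=\frac{\partial\Psi}{\partial b}(1,k_0)=p_\rho\,\mathbb E\Big[n-\sum_iZ_iY_i;\ Z\in K_\rho\Big].$$
Suppose that $\chi(\rho)=0$. The tangent plane at $(1,k_0)$ gives $\ln\Psi(b,r)\le\ln\alpha+g\cdot(r-k_0)$ for some number $g$. Substituting $(\rho,k_1)$ shows that $g>0$. So $\Psi\le\alpha$ for all $b$ and all $r\le k_0$, and the rule is reliable.

*The function $\chi$ is continuous.* By Lemma 7.1(a), the indicators of the sets $\{G-\min G\le y\}$ converge almost everywhere when $(\rho,y)$ converges in $(1,\infty)\times[0,\infty)$. This includes $y=0$, where the set is $\prod_i[l_i,u_i]$. The measure of these sets strictly increases with $y$. Hence $\kappa_\rho$, $p_\rho$, and $\chi(\rho)$ are continuous.

*The function $\chi$ changes sign.* Let $\rho\to1$, and put $d_i=(h-D_i)_+$.

- If $d_i>0$, then $m_i^+\to-\infty$. So $u_i\to-\infty$ by Lemma 7.1(d), and $\psi_i(z)\to d_iz+d_i^2/2$.
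- If $d_i=0$, the Kullback–Leibler divergence $I(\rho,D_i)$ between $\gamma$ and $\nu_i$ tends to $0$. This follows from (8) below, whose proof uses only Lemma 7.1. By Pinsker's inequality, $\psi_i(Z)\to0$ in probability.

So $p_\rho\mathbf 1_{K_\rho}$ tends in probability to the indicator of the half-space $\{\langle d,z\rangle\le-z_\alpha\|d\|\}$. This half-space does not contain the point $(k_0,\dots,k_0)$. Dilating it about that point decreases its measure at a non-zero rate, so $\chi$ has a negative limit.

Now let $\rho\to\infty$. The coefficients of $Q^\pm/\rho^2$ tend to those of $\frac12(z-k_0)^2$. Since $Q^+(u)=Q^-(l)<0$, both $l$ and $u$ tend to $k_0$. Thus $G/\rho^2\to\frac12\|z-k_0\|^2$ almost everywhere. So $p_\rho\mathbf 1_{K_\rho}$ tends to the indicator of a ball centered at $(k_0,\dots,k_0)$, and $\chi$ has a positive limit.

Therefore $\chi$ has a zero. At this zero $\pi(\rho)\le\Pi(\sigma)\le\inf\pi$, which proves the theorem. ∎

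**Proof of Theorem 3.1.** Let $\mathrm{KL}(X)$ be the Kullback–Leibler divergence of the law of $X$ from $\gamma$. Since $\Gamma$ takes $\nu$ to $\gamma$, we have $I(\rho,D)=\mathrm{KL}(\Gamma(Z))$ and $\int e^{\psi\circ\Gamma^{-1}}d\gamma=1$. Lemma 7.1(c) and Gibbs' inequality therefore give
$$|w(X')-X|\le D\quad\Longrightarrow\quad \mathbb E\,\psi(X')\le\mathbb E\,\psi(\Gamma^{-1}(X))\le\mathrm{KL}(X). \tag{7}$$

Take $X'=Z$. First let $X$ be the variable $\Gamma(Z)$ constructed for a smaller $D$. This shows that $I$ is non-increasing in $D$, so $J$ is non-decreasing.

Next let $X=w(Z)-\min(D,h)$. It is Gaussian with mean $d-sk_0$ and variance $\rho^2$, where $d=(h-D)_+$. Hence
$$I(\rho,D)\le\tfrac12(d-sk_0)^2+\tfrac12\theta-\ln\rho\le\tfrac12(d-sk_0)^2+s^2. \tag{8}$$

For a lower bound, we use the one-dimensional calculation of Talagrand [16]. Put $v(z)=\Gamma(z)-z$. From $\phi(\Gamma)\Gamma'=e^{-\psi}\phi$ we get $\psi=\frac12v^2+zv-\ln(1+v')$. We have $\mathbb E\,Zv(Z)=\mathbb E\,v'(Z)$ and $v'\ge\ln(1+v')$. By Lemma 7.1(b), $v(Z)\ge h-D+sY$. Therefore
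$$I(\rho,D)\ge\tfrac12\mathbb E\,v(Z)^2\ge\tfrac12\mathbb E\,(h-D+sY)_+^2. \tag{9}$$

By (8) and (9), $I$ extends continuously to $\rho=1$, with value $d^2/2$. It tends to infinity with $\rho$, locally uniformly in $D$. So $J$ is continuous, and $J=0$ when all $d_i=0$.

If some $d_i>0$, then (8) shows that $\sum_iI(\rho,D_i)<\frac12\sum_id_i^2$ for small $s>0$. Hence the infimum is attained at some $\rho>1$. Finally, apply (9) to the $N$ most accurate measurements and keep only the event $Y>0$. This gives the stated lower bound on $J$. ∎

In Theorem 3.2 and in statement 3 of Theorem 4.1, we may assume that $\xi$ is smaller than a constant depending on $k_0,\alpha,\beta$. Otherwise the claims hold with a larger $C$. We call such $\xi$ *small*.

**Lemma 7.2.** *Let $\xi=\xi(\sigma)>0$ be small, and let $\rho$ be a minimizer in (3). Then*
$$\sum_i\mathbb E\,\psi_i'(Z)Y=0,\qquad |\psi_i'(z)|\le C\xi(1+|z|)\ \text{ for all } i. \tag{10}$$

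*Proof.* Write $\mathcal I(\rho)=\sum_iI(\rho,D_i)$, and let $S(\rho)$ be the sum in (10). By Lemma 7.1(a), $S$ is continuous.

Apply (7) to the score $\psi_{\rho',D_i}$, with $X'=k_0+(\rho/\rho')Y$ and with $X=\Gamma_i(Z)$ constructed for $\rho$. Summing over $i$ and using the convexity of the scores, we get, for all $\rho,\rho'>1$,
$$\mathcal I(\rho)\ge\mathcal I(\rho')+(\rho/\rho'-1)\,S(\rho'). \tag{11}$$
At a minimizer $\rho$, this gives $(\rho-\rho')S(\rho')\le0$ for every $\rho'$. Hence $S(\rho)=0$.

We saw that $\mathcal I(\rho)<\frac12\sum_id_i^2$. So some $i$ has $I(\rho,D_i)<d_i^2/2\le\xi^2/2$. For this $i$ we have $D_i<h$, and (9) gives $s^2\,\mathbb EY_+^2\le\xi^2$. Thus $s\le C\xi$ and $\theta\le C\xi$.

For any $i$ and $z>u_i$, we have $0\le\psi_i'(z)=\theta(z-m_i^+)\le\theta|z|+\rho\xi$. For $z<l_i$, we have $|\psi_i'(z)|\le\theta(k_0+|z|)$ by Lemma 7.1(d). ∎

The next lemma is a standard Cheeger-type argument; compare [2].

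**Lemma 7.3.** *Let $f$ be locally Lipschitz with $|f'(z)|\le\varepsilon(1+|z|)$, and let $X=f(Z)-\mathbb Ef(Z)$. Then, for integers $j\ge2$,*
$$\mathbb E|X|^j\le4\,j!\,(4\varepsilon)^{j-2}\,\mathbb EX^2.$$
*Consequently, $\mathbb Ee^{\lambda X}\le\exp(8\lambda^2\,\mathbb EX^2)$ for $|\lambda|\le1/(8\varepsilon)$.*

*Proof.* Let $f_0$ be $f$ minus a median of $f(Z)$, and let $F=\operatorname{sgn}(f_0)|f_0|^j$. Then $0$ is a median of $F(Z)$. Using $\Phi(-|z|)\le2\phi(z)/(1+|z|)$, we get
$$\mathbb E|f_0|^j\le\mathbb E|F(Z)-F(0)|\le\int|F'(z)|\,\Phi(-|z|)\,dz\le2j\varepsilon\,\mathbb E|f_0|^{j-1}.$$
Iterate this, and use $\mathbb Ef_0^2\le2\,\mathbb EX^2$ and $\mathbb E|X|^j\le2^j\,\mathbb E|f_0|^j$. The last claim follows by summing the exponential series. ∎

We apply this under the assumptions of Lemma 7.2. Put $X_i=\psi_i(Z_i)-\mathbb E\psi_i(Z_i)$ and $V=\sum_i\mathbb EX_i^2=\operatorname{Var}G(Z)$. The Gaussian Poincaré inequality $\operatorname{Var}f(Z)\le\mathbb Ef'(Z)^2$ gives $\mathbb EX_i^2\le C\xi^2$. Since $\mathbb Ee^{-\psi_i}=1$, Lemma 7.3 gives
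$$\mathbb E\psi_i=\ln\mathbb Ee^{-X_i}=\tfrac12\mathbb EX_i^2\,(1+O(\xi)).$$
Therefore
$$\mathbb EG(Z)=J,\qquad V=2J\,(1+O(\xi)),\qquad \sum_i\mathbb E|X_i|^3\le C\xi V. \tag{12}$$

We use two forms of the Berry–Esseen theorem [5]. Consider a sum of independent variables with total variance $V$ and total third absolute central moment $T$. Replace it by a Gaussian variable with the same mean and variance. Then its distribution function changes by $O(T/V^{3/2})$, and the expectation of a 1-Lipschitz function of it changes by $O(T/V)$. Both constants are absolute.

**Proof of Theorem 3.2.** If $\xi(\sigma)=0$, both sides equal $\alpha$. Otherwise, take a minimizer $\rho$ in (3), and put
$$\lambda=\exp\big(z_\alpha\sqrt{2J}-J\big)\le e^{z_\alpha^2/2},\qquad g(y)=\min(e^{-y},\lambda).$$
Since $\mathbb Ee^{-G}=1$,
$$\Pi(\sigma)\le\pi(\rho)\le\lambda\alpha+\mathbb E\,(e^{-G}-\lambda)_+=\lambda\alpha+1-\mathbb E\,g(G).$$
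If $G$ were distributed as $J+\sqrt{2J}\,Z$, the right side would equal $\Phi(\sqrt{2J}-z_\alpha)$.

The function $g$ is $\lambda$-Lipschitz. So by (12), replacing $G$ by $J+\sqrt V Z$ costs at most $C\xi$. Also $\int|g'|=\lambda$, which gives
$$\Big|\frac{d}{d\tau}\mathbb E\,g(J+\tau Z)\Big|=\big|\mathbb E\,Zg'(J+\tau Z)\big|\le\frac\lambda\tau .$$
So replacing $V$ by $2J$ costs at most $\lambda|\ln(V/2J)|\le C\xi$. ∎

The next lemma is the main step toward Theorem 4.1. It says that minimizing over the unknown scale barely changes the total score. The difficulty is that there may be arbitrarily many wide intervals, whose scores are flat except far out in the tails.

**Lemma 7.4.** *Let the scores be those of $\mathcal A$, and let $\xi$ be small. Then there is a constant $C_0$ such that, with $\eta=C_0\,\xi\ln(1/\xi)$,*
$$\Pr\big(H_0<G(Z)-2\eta\big)\le8\xi.$$

*Proof.* Put
$$f(t)=\sum_i\big[\psi_i(k_0+tY_i)-\psi_i(Z_i)\big],\qquad M(t)=\mathbb Ef(t).$$
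Both functions are convex, and $H_0-G(Z)=\min f$. We have $M(1)=0$, and $M'(1)=0$ by (10). In Steps 1–3, let $t\in[\frac12,\frac32]$.

*Step 1: a curvature inequality.* We claim that
$$L(t):=\sum_i\mathbb E\big[|\psi_i'(k_0+tY)|\,(1+|Y|)^3\big]\le C\big(M''(t)+|M'(t)|\big). \tag{13}$$

Write each score as a mixture of right and left hinges:
$$\psi(z)=c+\int(z-p)_+\,\Lambda^+(dp)+\int(p-z)_+\,\Lambda^-(dp).$$
Here $\Lambda^+$ has an atom $\theta(u-m^+)$ at $u$ and density $\theta$ to the right of $u$. Similarly, $\Lambda^-$ has an atom $\theta(m^--l)$ at $l$ and density $\theta$ to the left of $l$.

A right and a left hinge of the same score are never non-zero at the same point. So $L$, like $M'$ and $M''$, is obtained by integrating the contributions of the hinges. With $y=(p-k_0)/t$, these contributions are:

| hinge | $\ell$, to $L$ | $\ell_1$, to $M'$ | $\ell_2$, to $M''$ |
|---|---|---|---|
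| right | $\mathbb E[(1+\lvert Y\rvert)^3;\,Y>y]$ | $\mathbb E[Y;\,Y>y]$ | $y^2\phi(k_0+y)/t$ |
| left | $\mathbb E[(1+\lvert Y\rvert)^3;\,Y<y]$ | $\mathbb E[-Y;\,Y<y]$ | $y^2\phi(k_0+y)/t$ |

These formulas also show that $M$ is twice continuously differentiable.

Put $C_1=2\,\mathbb E(1+|Y|)^3/k_0$. Since $\mathbb EY=-k_0$, there is $y_0\ge1$ such that $\mathbb E[Y;Y>y]\le-k_0/2$ for all $y\le-y_0$. By Lemma 7.1(d), every left hinge has $y<0$. There are three cases.

- For right hinges with $y\le-y_0$, we have $\ell+C_1\ell_1\le0$.
- For all other hinges with $|y|\ge1$, we have $\ell+C_1\ell_1\le C\ell_2$. On bounded ranges of $y$, this follows from continuity. For right hinges with $y\to+\infty$ and left hinges with $y\to-\infty$, it follows from $\int_q^\infty z^3\phi(z)\,dz=(q^2+2)\phi(q)$.
- For hinges with $|y|<1$, we have $\ell+C_1\ell_1\le C$. Suppose that one of the measures $\Lambda^\pm$ has mass in this range. Here $|p-k_0|<\frac32$, so by Lemma 7.1(d) this mass, including any atom, is at most $C\theta$. The same measure has density $\theta$ on the whole range $1\le\pm y\le2$, which contributes at least $\theta/C$ to $M''$.

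Summing over all hinges gives $L+C_1M'\le CM''$, which implies (13).

Below, integrals in $\tau$ are taken over the segment between $1$ and $t$. Since $M$ is convex and $M(1)=M'(1)=0$, both $\int|t-\tau|M''(\tau)\,d\tau$ and $\int|M'(\tau)|\,d\tau$ equal $M(t)$. So (13) gives
$$\int|t-\tau|\,\big(L(\tau)+|M'(\tau)|\big)\,d\tau\le CM(t). \tag{14}$$

*Step 2: the variance is controlled by the mean.* Let $g_i(\tau)=\psi_i'(k_0+\tau Y_i)\,Y_i$. By (10), $|g_i(\tau)|\le C\xi(1+|Y_i|)^2$.

The square of the $i$-th term of $f(t)$ equals $2\iint g_i(\tau)g_i(\tau')\,d\tau'\,d\tau$, where $\tau'$ runs between $\tau$ and $t$. Bound $g_i(\tau')$ as above, take expectations, and sum over $i$. By (14),
$$\operatorname{Var}f(t)\le C\xi\int|t-\tau|\,L(\tau)\,d\tau\le C\xi M(t). \tag{15}$$

*Step 3: the mean grows quickly.* Let $L_1=\sum_i\mathbb E|g_i(1)|$. Each $g_i$ is non-decreasing in $\tau$, so $\sum_i\mathbb E|g_i(\tau)-g_i(1)|=|M'(\tau)|$. Hence $L_1\le L(\tau)+|M'(\tau)|$, and (14) gives
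$$L_1\,(t-1)^2\le CM(t).$$

The positive parts of $\psi_i'(Z)$ and $Y$ are non-decreasing functions of $Z$, so they are non-negatively correlated. Their negative parts are both non-increasing, so they are too. This gives $\mathbb E|\psi_i'(Z)|\le C\,\mathbb E|\psi_i'(Z)Y|$. By the Poincaré inequality and (10),
$$V\le\sum_i\mathbb E\,\psi_i'(Z)^2\le C\xi\sum_i\mathbb E\,|\psi_i'(Z)|(1+|Y|)\le C\xi L_1.$$
By (4) and (12), $V\ge1/C$. So $M(\frac12)$ and $M(\frac32)$ are at least $1/(C\xi)$, which exceeds $\eta$ for small $\xi$.

*Step 4: concentration.* Choose $t_2\in(1,\frac32)$ with $M(t_2)=\eta$, and let $t_1=(1+t_2)/2$. Then $0\le M(t_1)\le\eta$.

For $t\in\{t_1,t_2\}$, each term of $f(t)$, as a function of $Z_i$, satisfies Lemma 7.3 with $\varepsilon=C\xi$. Use (15), and take $\lambda$ to be a sufficiently small multiple of $1/\xi$. For sufficiently large $C_0$, we get
$$\Pr\big(|f(t)-M(t)|>\eta/4\big)\le2\exp\big(-\lambda\eta/4+C\lambda^2\xi\eta\big)\le2e^{-\eta/(C\xi)}\le2\xi.$$
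So with probability at least $1-4\xi$, we have $f(t_1)\ge-\eta/4$ and $0\le f(t_2)\le5\eta/4$. Since $f(1)=0$, convexity then gives:

- $f\ge0$ on $[t_2,\infty)$;
- $f\ge-\eta/2$ on $[t_1,t_2]$;
- $f\ge-\eta/2-5\eta/4$ on $[1,t_1]$.

Thus $f\ge-2\eta$ on $[1,\infty)$. The same argument applies on $[0,1]$. ∎

**Proof of Theorem 4.1.** *Statement 1.* Each term of (2) is the maximum of two functions with at most three quadratic pieces. Its breakpoints are found by solving a bounded number of linear and quadratic equations. Sorting takes $O(n\log n)$ steps, and the pass through the zones takes $O(n)$.

Suppose that $x$ is flagged, with $\overline G(x,t)<\kappa$, and let $x'>x$. Put $z_0=k_0-k_1/\rho$. Choose $\lambda\in(0,1]$ so that $\lambda t(x'-x)=(1-\lambda)k_1/\rho$. Then, for every number $y$,
$$k_0+\lambda t(y-x')=\lambda\big(k_0+t(y-x)\big)+(1-\lambda)z_0.$$
By convexity, $\overline G(x',\lambda t)\le\lambda\overline G(x,t)+(1-\lambda)G_*<\kappa$. So $x'$ is flagged.

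*Statement 2.* If a value with $r\le k_0$ is flagged, then so is $a+k_0\sigma$. Put $Z_i=(x_i-a)/\sigma$. The true sample lies in the box, so $H_0\le H(a+k_0\sigma)<\kappa$. By the choice of $\kappa$, this has probability at most $\alpha$.

*Statement 3.* Let $\xi$ be small, and put $\zeta=z_\alpha+z_\beta$. By (4), (12), and the Berry–Esseen theorem, the distribution function of $G(Z)$ is within $C\xi$ of that of $\zeta^2/2+\zeta Z$. The $\alpha$-quantile of the latter is $\kappa_0=\zeta^2/2-z_\alpha\zeta$.

Put $\kappa_1=\kappa_0-C_2\eta$. For a sufficiently large constant $C_2$, Lemma 7.4 gives
$$\Pr(H_0<\kappa_1)\le\Pr\big(G(Z)<\kappa_1+2\eta\big)+8\xi\le\alpha.$$
Hence $\kappa\ge\kappa_1$.

The function $y\mapsto e^{-y}\mathbf 1\{y\ge\kappa_1\}$ has total variation at most $C$. So the same normal approximation gives
$$\nu(G\ge\kappa_1)=\mathbb E\big[e^{-G};\,G\ge\kappa_1\big]\le\Phi\Big(-\frac{\kappa_1+\zeta^2/2}{\zeta}\Big)+C\xi\le\beta+C\eta .$$

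Now let $\sigma\ge\sigma^*$ and $x=a+k_1\sigma$. By (6), with probability at least $1-\beta-C\eta>\frac12$,
$$H(x)\le\overline G\big(x,1/(\rho\sigma)\big)<\kappa_1\le\kappa.$$

It remains to check that $G_*<\kappa$. On the same event, the convex set $\{G<\kappa_1\}$ contains the vector with coordinates $k_0+(x_i-x)/(\rho\sigma)$. This is a Gaussian vector centered at $(z_0,\dots,z_0)$. A set of probability greater than $\frac12$ contains two points symmetric about the center, so a convex one contains the center. Hence $G_*<\kappa_1\le\kappa$, and $x$ is flagged on this event.

*Statement 4* follows from Theorem 3.2, because $J(\sigma)$ and $\xi(\sigma)$ are non-decreasing. Finally, $\xi\le h$ by definition, and $\xi\le\zeta/\sqrt{N\Phi(-k_0)}$ by (4) and Theorem 3.1. ∎

**Proof of Theorem 5.1.** Since $N\to\infty$, equation (4) eventually has a solution, and $\xi\to0$. Thus $\sigma^*\to2\Delta_{\min}/h<\sigma$, and Theorem 4.1 gives the claim for $\mathcal A$.

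Next, reliability of exact-range rules forces $\liminf k\ge k_0$. Suppose instead that $k\le k'<k_0$ along a subsequence. With zero errors,
$$\overline U_k\le E+k'\hat\sigma+(1+k')\max_i\Delta_i .$$
For a sufficiently large true standard deviation, the value with $r=k_0$ is then flagged with probability tending to $1$. This contradicts reliability.

Now take $\sigma$ as in the theorem. Choose $k'<k_0$ so close to $k_0$ that
$$k'\sigma+2\Delta_{\rm av}\,\mathbb E|1+k'Z|>k_1\sigma.$$
The convex function $E+k'\hat\sigma$ has partial derivatives $b_i/n$, where $b_i=1+k'(x_i-E)/\hat\sigma$. Let the errors be $\Delta_i\operatorname{sgn}b_i$. Then the box contains the point with coordinates $x_i+2\Delta_i\operatorname{sgn}b_i$. For large $n$, convexity gives
$$\overline U_k\ge\overline U_{k'}\ge E+k'\hat\sigma+\frac2n\sum_i\Delta_i|b_i|.$$
By the law of large numbers, the right side tends in probability to $a+k'\sigma+2\Delta_{\rm av}\mathbb E|1+k'Z|$. This exceeds $a+k_1\sigma$, so the detection probability tends to $0$. ∎
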